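# DIRECTIONAL LOG-DENSITY ESTIMATION AT THE CRITICAL SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Maximum likelihood in spherical harmonic exponential families on $S^d$ is known to be rate minimax in Kullback-Leibler loss over Sobolev balls of log-densities of order $\nu>d/2$. We show that this fails at $\nu=d/2$ and determine by how much. For fixed $d\ge2$ and a ball of fixed radius $R$, the worst-case loss in probability at the best degree is asymptotic to an explicit constant times
$$n^{-1/2}(\log n)^{-1/4}\exp\Big\{\frac R2\sqrt{\frac{\log n}{d!}}\Big\}.$$
An oracle choice of the degree gains exactly a factor $\sqrt2$. The minimax risk on the same ball is asymptotic to $R/\sqrt{3\,d!\,n}$.

*AMS subject classifications.* Primary 62G07, 62G20; Secondary 62H11, 46E35.
*Keywords.* Critical Sobolev embedding, Kullback-Leibler divergence, maximum likelihood, Pinsker constant, spherical harmonics.

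## 1. INTRODUCTION

A density can be estimated by expanding its logarithm in a finite basis and maximizing the likelihood. Barron and Sheu (1991) obtained Kullback-Leibler (KL) rates for this method on an interval. On the sphere $S^d$ the natural basis consists of spherical harmonics, and the resulting families contain the von Mises-Fisher and Bingham models (Beran, 1979). Huh, Kim, Koo and Park (2004) showed that the estimator attains the minimax rate $n^{-2\nu/(2\nu+d)}$ when the log-density lies in a Sobolev ball of order $\nu>d/2$.

Their restriction on $\nu$ serves two purposes. It makes the log-density bounded, and it keeps the number $N$ of parameters in the range $N^2/n\to0$. Bounded log-densities also underlie the log-density examples of Yang and Barron (1999), and the recent Bayesian density estimation results of Dolera *et al.* (2026) again use a Sobolev space of order above $d/2$. Kaji (2026) relaxes boundedness of likelihood ratios in general upper bounds for sieve estimators. To our knowledge, neither the loss of the likelihood estimator nor the minimax risk has been determined at $\nu=d/2$ without a boundedness assumption. For ordinary directional data this is a basic case: on $S^2$ the constraint is $\int(g^2+|\nabla g|^2)\le R^2$ for the log-density $g$.

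We find both quantities, with their leading constants, and they have different orders. The least favorable densities for maximum likelihood spend almost all of their Sobolev norm on a logarithmic peak of the kind used by Moser (1971). The rest goes to a small oscillation on top of the peak, at a frequency just beyond the degree of the model. The KL divergence weights this error by the height of the peak. A harmonic model has the same resolution everywhere, so it can remove the error only by adding parameters over the whole sphere.

An estimator whose resolution follows the density avoids this cost. At $\nu=d/2$, Weyl's law makes its effective dimension proportional to the total mass of the density, which is always one. For this reason the constant of Pinsker (1980), carried over to $L^2$ density estimation by Efroimovich and Pinsker (1982), remains exact for a class of densities bounded neither above nor away from zero.

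Section 2 sets up the model and the critical Sobolev class. Section 3 gives the exact worst-case approximation error, the exact worst-case loss of the likelihood estimator, a counterexample with a fixed density, and the minimax risk. Section 4 gives the proofs.

## 2. THE EXPONENTIAL FAMILY MODEL

Fix $d\ge2$ and $R>0$. In the notation of Huh *et al.* (2004), $d=p-1$ and $R=1+M$. Integrals and $L^q$ norms $\|\cdot\|_q$ refer to the uniform probability measure on $S^d$.

Let $\mathcal E_\ell$ be the space of spherical harmonics of degree $\ell$. The nonnegative Laplacian $\Delta$ acts on it by $\lambda_\ell=\ell(\ell+d-1)$. Let $\Pi_m=\bigoplus_{\ell\le m}\mathcal E_\ell$, and let $S_m$ be the orthogonal projection onto $\Pi_m$. Then
$$\dim\mathcal E_\ell=\frac{2\ell^{d-1}}{(d-1)!}\{1+O(\ell^{-1})\},\qquad N_m:=\dim\Pi_m\sim\frac{2m^d}{d!}.$$
Take a real orthonormal basis $Y_1=1,Y_2,\ldots$ of harmonics, ordered by degree. The addition formula is
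$$\sum_{Y_j\in\mathcal E_\ell}Y_j(\omega)Y_j(\omega')=\dim\mathcal E_\ell\;Q_\ell(\omega^t\omega'),$$
where $Q_\ell$ is a polynomial of degree $\ell$ with $|Q_\ell|\le Q_\ell(1)=1$ on $[-1,1]$. Hence, for $s\in\Pi_m$ and even $q$,
$$\|s\|_\infty^2\le N_m\|s\|_2^2,\qquad \|s\|_\infty^q\le C_qN_m\|s\|_q^q. \tag{2.1}$$
The second inequality is the first one applied to $s^{q/2}$.

The Sobolev norm is $\|h\|_{H^\nu}=\|(1+\Delta)^{\nu/2}h\|_2$. Let $\mathcal F_\nu$ be the set of densities $f$ with $\|\log f\|_{H^\nu}\le R$. We write
$$H=H^{d/2},\qquad \mathcal F=\mathcal F_{d/2},\qquad g=\log f.$$
By the Cauchy-Schwarz inequality, every $s\in\Pi_m$ satisfies
$$\|s\|_\infty\le\kappa_m\|s\|_H,\qquad \kappa_m^2:=\sum_{\ell\le m}\frac{\dim\mathcal E_\ell}{(1+\lambda_\ell)^{d/2}}=\frac{2}{d!}\log m^d+O(1). \tag{2.2}$$
This is the familiar logarithmic loss in the critical embedding (*cf.* Brezis and Gallouet, 1980).

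### 2.1. Likelihood estimation

Let $X_1,\ldots,X_n$ be a sample from $f$. Put $P_nv=n^{-1}\sum_iv(X_i)$ and $Gv=P_nv-\int fv$. The maximum likelihood estimator (MLE) of degree $m$ is $\hat f_m=e^{\hat s}$, where $\hat s$ maximizes $P_ns-\int e^s$ over $\Pi_m$. Since $\Pi_m$ contains the constants, $\hat f_m$ is a density, and it is the estimator of Huh *et al.* (2004). The likelihood equations are
$$\int(\hat f_m-f)v=Gv,\qquad v\in\Pi_m. \tag{2.3}$$

Call a linear functional $\mu$ on $\Pi_m$ *strictly positive* if $\mu(v)>0$ for every nonzero $v\ge0$. Such functionals form an open set. For each of them the concave function $\mu(s)-\int e^s$ tends to $-\infty$ along every ray from the origin, so it attains its maximum. In particular, $\hat f_m$ exists if $P_n$ agrees on $\Pi_m$ with integration against a positive density.

### 2.2. Entropy approximation

Write $D(f\|\tilde f)=\int f\log(f/\tilde f)$, and set $D(f\|\hat f_m)=\infty$ if the MLE does not exist. Define
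$$\Phi(t)=e^t-1-t,\qquad \Phi^*(y)=(1+y)\log(1+y)-y.$$
Young's inequality states that $ty\le\Phi(t)+\Phi^*(y)$, with equality at $y=e^t-1$. For any density $\tilde f$,
$$D(f\|\tilde f)=\int f\,\Phi(\log\tilde f-g). \tag{2.4}$$
The divergence from $f$ to its information projection on the model of degree $m$ is
$$B_m(f)=\min_{s\in\Pi_m}\int f\,\Phi(s-g).$$

## 3. ASYMPTOTIC RESULTS

For losses $Z_n$ and positive numbers $b_n$, write $Z_n\preceq b_n$ and $Z_n\succeq b_n$ respectively if, for every $\varepsilon>0$,
$$\sup_{f\in\mathcal F}P_f\{Z_n>(1+\varepsilon)b_n\}\to0,\qquad \sup_{f\in\mathcal F}P_f\{Z_n>(1-\varepsilon)b_n\}\to1 .$$
Together these identify the worst-case loss in probability, including its constant. Put
$$\Gamma_m=\frac{2R}{e\,\kappa_m}\,e^{R\kappa_m}.$$

**THEOREM 3.1.** (i) *As $m\to\infty$, $\ \sup_{f\in\mathcal F}B_m(f)\sim\Gamma_m/(2m^d)$.*

(ii) *If $m=m(n)\to\infty$ and $N_m\le n^{2/3}$, then, uniformly over $f\in\mathcal F$,*
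$$D(f\|\hat f_m)\le\{1+o_p(1)\}\Big\{B_m(f)+\frac{N_m}{2n}\Big\}.$$

The main result identifies the best that can be achieved by tuning the degree. Let
$$L_n=\sqrt{\frac{\log n}{d!}},\qquad r_n=2\sqrt{\frac{R}{e\,d!\,nL_n}}\;\exp\Big\{\frac{RL_n}{2}+\frac{R^2}{4\,d!}\Big\}.$$

**THEOREM 3.2.** (i) *For every nonrandom sequence of degrees $m=m(n)$,*
$$D(f\|\hat f_m)\succeq r_n.$$
*If $m^d\sim d!\,nr_n/2$, then also $D(f\|\hat f_m)\preceq r_n$.*

(ii) *The loss at the best degree in hindsight satisfies*
$$\inf_{m\ge0}D(f\|\hat f_m)\succeq\frac{r_n}{\sqrt2}\qquad\text{and}\qquad \inf_{m\ge0}D(f\|\hat f_m)\preceq\frac{r_n}{\sqrt2}.$$

The lower bound in (ii) applies to every rule for selecting the degree, including information criteria and cross-validation. The least favorable densities depend on $n$. The next result describes what can happen at a single density.

**THEOREM 3.3.** *Let $b_n\ge1$ and $\log b_n=o(\sqrt{\log n})$. There is an $f\in\mathcal F$ such that*
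$$\limsup_{n\to\infty}P_f\Big\{\inf_{m\ge0}D(f\|\hat f_m)>b_nn^{-1/2}\Big\}=1.$$
*Conversely, for each $f\in\mathcal F$ and $m\asymp n^{1/(2d)}$, there is such a sequence $b_n$ with $P_f\{D(f\|\hat f_m)>b_nn^{-1/2}\}\to0$.*

We now compare the MLE with arbitrary density estimators $\tilde f$.

**THEOREM 3.4.** (i) *At the critical smoothness,*
$$\inf_{\tilde f}\sup_{f\in\mathcal F}E_fD(f\|\tilde f)\sim\frac{R}{\sqrt{3\,d!\,n}}.$$

(ii) *If $0<\nu<d/2$, then $\inf_{\tilde f}\sup_{f\in\mathcal F_\nu}P_f\{D(f\|\tilde f)>A\}=1$ for every $n$ and every $A<\infty$.*

The estimator used for (i) depends on $R$ and is not meant to be computationally practical. Part (ii) is elementary, and shows that $d/2$ is the smallest order for which the problem has a rate at all. Since $\sqrt n\,r_n\to\infty$, we obtain the following.

**COROLLARY 3.1.** *At $\nu=d/2$, some estimator attains the rate $n^{-2\nu/(2\nu+d)}$ uniformly over $\mathcal F_\nu$, but the MLE does not, however its degree is chosen. Thus the condition $\nu>(p-1)/2$ in Theorem 3.2 and Corollary 3.1 of Huh et al. (2004) cannot be weakened.*

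## 4. PROOFS

Constants $C$ may depend on $d$, $R$ and any auxiliary parameters held fixed, but not on $f$, $m$ or $n$. We begin with four lemmas. The first is a form of the exponential integrability theorem of Trudinger (1967).

**LEMMA 4.1.** *For $q\ge2$, $\|h\|_q\le C\sqrt q\,\|h\|_H$. For each $b$, $\int e^{b|h|}$ is bounded on bounded subsets of $H$. The class $\mathcal F$ is precompact in $L^2$. If $m\ge1$, $h\perp\Pi_m$ and $\|h\|_H\le R$, then*
$$\int|h|^3e^{|h|}\le C\|h\|_H^3\,m^{-d}. \tag{4.1}$$

*Proof.* Let $h\perp\Pi_m$, and let $h_j$ be its part with degrees in $(2^jm,2^{j+1}m]$. Then $\|h_j\|_2\le(2^jm)^{-d/2}\|h_j\|_H$, and (2.1) gives $\|h_j\|_\infty\le C\|h_j\|_H$. By interpolation and the Cauchy-Schwarz inequality,
$$\|h\|_q\le C\sum_{j\ge0}(2^jm)^{-d/q}\|h_j\|_H\le C\sqrt q\,m^{-d/q}\|h\|_H. \tag{4.2}$$
Taking $m=1$, and using (2.1) on $\Pi_1$, gives the first assertion. Expanding the exponential in its power series gives the second assertion and (4.1). By (4.2), balls of $H$ are precompact in $L^4$. On such a ball $\|e^g-e^{g'}\|_2\le C\|g-g'\|_4$, so $\mathcal F$ is precompact in $L^2$. ∎

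The next lemma is deterministic. It replaces the local expansion of the likelihood that requires $N_m^2/n\to0$.

**LEMMA 4.2.** *Let $f\in\mathcal F$, $0<\varepsilon\le1/4$, and let $\eta$ be a function with $|\eta|\le\varepsilon f$.*

(i) *If $\int\eta v=Gv$ for all $v\in\Pi_m$, then $\hat f_m$ exists and*
$$D(f\|\hat f_m)\le(1+C\varepsilon)\Big\{B_m(f)+\frac12\int\frac{\eta^2}{f}\Big\}.$$

(ii) *If $\eta\perp\Pi_m$, $u\in\Pi_m$ and $|u|\le\varepsilon$, then*
$$(1+\varepsilon)D(f\|\hat f_m)\ge-\int\eta g+Gu-\frac1{2(1-2\varepsilon)}\int\Big(\frac{\eta^2}{f}+fu^2\Big).$$
*When $u=0$, this also holds with $B_m(f)$ in place of $D(f\|\hat f_m)$.*

*Proof.* Put $y=\eta/f$ and, when the MLE exists, $w=\log\hat f_m-g$.

(i) The positive density $f+\eta$ agrees with $P_n$ on $\Pi_m$, so the MLE exists. Let $s$ attain $B_m(f)$ and put $t=s-g$. Applying (2.3) to $w-t\in\Pi_m$ gives
$$\int f\,(e^w-1-y)(w-t)=0.$$
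Substitute $(e^w-1)w=\Phi(w)+\Phi^*(e^w-1)$ and $yw=y(e^w-1)-y\Phi(w)$. By Young's inequality,
$$\begin{aligned}
\int f(1+y)\Phi(w)&=\int f\{(t+y)(e^w-1)-\Phi^*(e^w-1)-yt\}\\
&\le\int f\{\Phi(t+y)-yt\}=\int f\{(1+y)\Phi(t)+e^t\Phi(y)\}.
\end{aligned}$$
Now $e^t\le1+\varepsilon+2\Phi(t)/\varepsilon$ and $\Phi(y)\le e^\varepsilon y^2/2\le\varepsilon^2$. Therefore
$$(1-\varepsilon)D(f\|\hat f_m)\le(1+3\varepsilon)B_m(f)+\tfrac12(1+\varepsilon)e^\varepsilon\int\eta^2/f .$$

(ii) We may assume that the MLE exists. Pointwise,
$$yw+u(e^w-1)=(y+u)w+u\Phi(w)\le(1+\varepsilon)\Phi(w)+\frac{(y+u)^2}{2(1-2\varepsilon)},$$
by Young's inequality and $(\Phi^*)''(z)=1/(1+z)$. Integrate against $f$, using (2.3), $\int\eta w=-\int\eta g$ and $\int\eta u=0$. If $u=0$, then (2.3) is not needed, and the argument applies to $w=s-g$ for every $s\in\Pi_m$. ∎

Define the noise polynomial $\xi_m=\sum_{j\le N_m}(GY_j)Y_j$, so that $\int\xi_mv=Gv$ on $\Pi_m$.

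**LEMMA 4.3.** *Let $m\to\infty$ with $N_m\le n^{2/3}$. Uniformly over $f\in\mathcal F$, we have $P_f(\|\xi_m\|_\infty>n^{-1/9})\to0$ and*
$$\int w\,\xi_m^2=\frac{N_m}{n}\Big\{\int wf+o_p(1)\Big\},\qquad w\in\{1,f,1/f\}.$$

*Proof.* Write $N=N_m$, $Y=(Y_1,\ldots,Y_N)^t$ and $M_w=\int wYY^t$. If $v\in\Pi_m$ and $\|v\|_2=1$, Jensen's inequality and (2.1) give $\int wv^2\le(\int w^8v^2)^{1/8}\le N^{1/8}\|w\|_8$. By Lemma 4.1,
$$\|M_w\|_{\rm op}\le CN^{1/8}.$$
Thus $\xi_m(\omega)$ is an average of independent centered variables bounded by $2N$, each of variance at most $CN^{9/8}\le Cn^{3/4}$. Rosenthal's inequality gives $E|\xi_m(\omega)|^q\le C_qn^{-q/8}$. With $q=72$, (2.1) and Markov's inequality yield $P_f(\|\xi_m\|_\infty>n^{-1/9})\le CN/n\to0$.

Let $Z=Y(X_1)-EY(X_1)$, with covariance $\Sigma\le M_f$. Since $|Z|^2\le4N$,
$$\operatorname{Var}\int w\xi_m^2\le\frac{E(Z^tM_wZ)^2}{n^3}+\frac{2\operatorname{tr}\{(M_w\Sigma)^2\}}{n^2}\le C\frac{N^2}{n^2}\Big(\frac{N^{1/4}}n+N^{-1/2}\Big).$$
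Since $|EY(X_1)|\le\|f\|_2$, we also have $nE\int w\xi_m^2=\operatorname{tr}(M_wM_f)+O(N^{1/8})$.

Now $\operatorname{tr}(M_wM_f)=N\int w\,T_mf$, where $T_m$ has kernel $\{Y(\omega)^tY(\omega')\}^2/N$. This is a symmetric Markov kernel, so $T_m$ is a contraction on $L^2$. For $v\in\Pi_k$ and $m\ge k$,
$$N\int v\,T_mv=\sum_{j\le N}\|S_m(vY_j)\|_2^2\ge\sum_{j\le N_{m-k}}\|vY_j\|_2^2=N_{m-k}\|v\|_2^2 .$$
Hence $T_mv\to v$ for every polynomial $v$. It follows that $T_m\to I$ strongly, and therefore uniformly on the precompact set $\mathcal F$. As $\|w\|_2\le C$, Chebyshev's inequality completes the proof. ∎

The last lemma constructs the least favorable densities. By (2.2), $\kappa_m-\kappa_k\to0$ and $\Gamma_m\sim\Gamma_k$ whenever $m\asymp k\to\infty$.

**LEMMA 4.4.** *Fix $0<z_1<\cdots<z_J$ and $\beta_1,\ldots,\beta_J>0$ with $\sum_jz_j\beta_j<1$. Put $k_j=\lfloor z_j^{1/d}k\rfloor$. For large $k$ there are $f=f^{(k)}\in\mathcal F$ and functions $\eta_j\perp\Pi_{k_j}$ such that, as $k\to\infty$, $\|f-1\|_2\to0$, $\|\eta_j/f\|_\infty\to0$ and*
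$$-\int\eta_j\log f\;\sim\;\int\frac{\eta_j^2}{f}\;\sim\;\frac{\Gamma_k}{k^d}\sum_{i\ge j}\beta_i .$$

*Proof.* Let $\theta=\arccos\omega_1$ be the distance from the pole $e_1$. Put
$$\kappa=\kappa_{k_1},\qquad \rho^2=2R/\kappa,\qquad t=\sqrt{R^2-\rho^2}/\kappa .$$

*The peak.* Define
$$s=t\sum_{\ell=1}^{k_1}\frac{\dim\mathcal E_\ell}{(1+\lambda_\ell)^{d/2}}\,Q_\ell(\cos\theta).$$
Since $\|Q_\ell(\cos\theta)\|_2^2=1/\dim\mathcal E_\ell$,
$$\|s\|_H^2=t^2(\kappa^2-1)\le R^2-\rho^2,\qquad \|s\|_2\le Ct,\qquad s(e_1)=t(\kappa^2-1)=R\kappa-1+o(1).$$
Bernstein's inequality for trigonometric polynomials gives $1-Q_\ell(\cos\theta)\le\min(2,\ell\theta)$. Hence
$$0\le s(e_1)-s(\omega)\le Ct\sum_{\ell=1}^{k_1}\frac{\min(1,\ell\theta)}{\ell}\le Ct\log(2+k\theta). \tag{4.3}$$

*The oscillations.* Choose $\delta\in(0,1)$ with $(1+\delta)^d\sum_jz_j\beta_j<1$ and $(1+\delta)^dz_j<z_{j+1}$ for $j<J$. For each $j$, put $b=\lfloor\delta k_j/(2d)\rfloor$ and
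$$\tilde h_j(\omega)=\Big\{\frac{\sin(b\theta/2)}{b\sin(\theta/2)}\Big\}^{2d}\operatorname{Re}\,(\omega_1+\mathrm i\omega_2)^{k_j+db}.$$
The first factor is a polynomial in $\omega_1$ of degree $d(b-1)$, and the second belongs to $\mathcal E_{k_j+db}$. So $\tilde h_j$ involves only degrees in $(k_j,(1+\delta)k_j]$, and these bands are disjoint for large $k$. Moreover $|\tilde h_j|\le C(2+k\theta)^{-2d}$. Since $\tilde h_j(e_1)=1$, (2.1) gives $\|\tilde h_j\|_2^2\ge k^{-d}/C$. Rescaling produces functions $h_j$ with
$$\|h_j\|_2^2=\beta_j\rho^2k^{-d},\qquad |h_j|\le C\rho\,(2+k\theta)^{-2d}. \tag{4.4}$$
By the choice of $\delta$, their sum $h$ satisfies $\|h\|_H^2\le(1-c)\rho^2$ for some $c>0$ and all large $k$.

*The density.* Let $g=s+h-\psi$, where $\psi=\log\int e^{s+h}$, and let $f=e^g$. By Lemma 4.1,
$$\|e^{s+h}-1\|_1\le C\|s+h\|_2=O(1/\kappa).$$
Thus $\psi^2=O(\rho^4)$, and $\|g\|_H^2=\|s\|_H^2+\|h\|_H^2+\psi^2\le R^2$ for large $k$. Also $f\to1$ in $L^1$, and hence in $L^2$, because $f$ is bounded in $L^4$.

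Put $\tau=e^{R\kappa-1}$, so that $\tau\rho^2=\Gamma_{k_1}\sim\Gamma_k$. By (4.3) and (4.4), there are $\varepsilon_k\to0$ such that
$$|\log(\tau/f)|\le\varepsilon_k\log(2+k\theta).$$
Take $\eta_j=-\tau\sum_{i\ge j}h_i$. Then $|\eta_j/f|\le C\rho\to0$, and orthogonality gives
$$-\int\eta_jg=\frac1\tau\int\eta_j^2=\tau\rho^2k^{-d}\sum_{i\ge j}\beta_i .$$
Finally, by (4.4) and the substitution $x=k\theta$,
$$\Big|\int\frac{\eta_j^2}f-\frac1\tau\int\eta_j^2\Big|\le C\tau\rho^2k^{-d}\int_0^\infty\frac{(2+x)^{\varepsilon_k}-1}{(2+x)^{4d}}\,x^{d-1}dx=o(\Gamma_kk^{-d}).\qquad∎$$

### 4.1. Proof of Theorem 3.1

Let $f\in\mathcal F$, $s=S_mg$ and $h=g-s$. Pointwise,
$$f\,\Phi(-h)=e^s\int_0^hxe^x\,dx\le e^s\big(\tfrac12h^2+|h|^3e^{|h|}\big).$$
By (4.1),
$$B_m(f)\le\tfrac12e^{\max S_mg}\big\{\|g-S_mg\|_2^2+C\|g-S_mg\|_H^3\,m^{-d}\big\}. \tag{4.5}$$
With $\rho=\|h\|_H$, we have $\|h\|_2^2\le\rho^2m^{-d}$ and $\max s\le\kappa_m\sqrt{R^2-\rho^2}$. Since $\sqrt{R^2-\rho^2}\le R-\rho^2/(2R)$, for any fixed $C$,
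$$\sup_{0\le\rho\le R}(\rho^2+C\rho^3)e^{\kappa_m\sqrt{R^2-\rho^2}}\le e^{R\kappa_m}\Big\{\frac{2R}{e\kappa_m}+O(\kappa_m^{-3/2})\Big\}\sim\Gamma_m. \tag{4.6}$$
This proves the upper bound in (i).

For the lower bound, use Lemma 4.4 with $k=m$, $J=1$ and $z_1=1$. Lemma 4.2(ii) with $u=0$ gives $B_m(f^{(m)})\ge\{\beta_1-o(1)\}\Gamma_m/(2m^d)$. Let $\beta_1\uparrow1$.

For (ii), we move the noise off the set where $f$ is very small. Let $E=\{f\ge n^{-1/10}\}$. Its complement has measure at most $n^{-3}\int f^{-30}\le Cn^{-3}$. The kernel of $S_m$ is bounded by $N_m$, so the operator $Tv=S_m(1_Ev)$ on $\Pi_m$ satisfies
$$\|Tv-v\|_\infty\le Cn^{-2}\|v\|_\infty.$$
For large $n$ we may therefore define $\eta=1_ET^{-1}\xi_m$, and $S_m\eta=\xi_m$. On the event $\|\xi_m\|_\infty\le n^{-1/9}$,
$$|\eta|\le2n^{-1/90}f,\qquad \Big(\int\eta^2/f\Big)^{1/2}\le\Big(\int\xi_m^2/f\Big)^{1/2}+Cn^{-2}.$$
The result follows from Lemma 4.2(i) and Lemma 4.3 with $w=1/f$. ∎

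### 4.2. Proof of Theorem 3.2

Put $x_n=d!\,nr_n/2$. If $m^d\asymp x_n$, then $N_m=n^{1/2+o(1)}$, and (2.2) gives
$$\kappa_m^2=L_n^2+\frac{RL_n}{d!}+O(\log L_n),\qquad \kappa_m=L_n+\frac R{2\,d!}+o(1).$$
For such degrees,
$$\Gamma_m\sim x_nr_n,\qquad \frac{N_m}{n}\sim\frac{m^d}{x_n}\,r_n. \tag{4.7}$$
When $m^d\sim x_n$, Theorem 3.1 therefore gives $D(f\|\hat f_m)\preceq r_n$.

*Lower bounds.* Let $k=\lfloor x_n^{1/d}\rfloor$ and take $f=f^{(k)}$ from Lemma 4.4. Fix $z>0$ and $j$, and let $u=\xi_{\lfloor z^{1/d}k\rfloor}$. By Lemma 4.3, (4.7) and $\|f\|_2\to1$, we have $\|u\|_\infty=o_p(1)$, and both $Gu=\int u^2$ and $\int fu^2$ equal $\{z+o_p(1)\}r_n$.

The same pair $(\eta_j,u)$ can be used in Lemma 4.2(ii) for all degrees between $\lfloor z^{1/d}k\rfloor$ and $k_j$. Hence
$$\inf_{\lfloor z^{1/d}k\rfloor\le m\le k_j}D(f\|\hat f_m)\ge\frac{r_n}2\Big\{z+\sum_{i\ge j}\beta_i-o_p(1)\Big\}. \tag{4.8}$$
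This remains true for $z=0$, on taking $u=0$. It also holds for $j=J+1$ with $k_{J+1}=\infty$, on taking $\eta=0$.

For (i), it suffices to consider subsequences along which $m^d/x_n\to z^*\in[0,\infty]$. Take $J=1$.

- If $0<z^*<\infty$, choose $z<z^*<z_1$ close to $z^*$, and $\beta_1$ just below $1/z_1$. Then $z+\beta_1$ is arbitrarily close to $z^*+1/z^*\ge2$.
- If $z^*=0$, take $z=0$, $z_1=1/3$ and $\beta_1=2$.
- If $z^*=\infty$, take $z=2$ and $j=2$.

In each case (4.8) gives the required bound.

For (ii), put $b=\sqrt2/(J+1)$, $z_j=jb$ and $\beta_j=b$. Then $\sum_jz_j\beta_j=J/(J+1)<1$. Apply (4.8) with $z=(j-1)b$ for $j=1,\ldots,J+1$. These ranges cover all degrees, and in each of them $z+\sum_{i\ge j}\beta_i=Jb$. Since $Jb\to\sqrt2$ as $J\to\infty$, the lower bound follows.

*Upper bound in (ii).* Fix $\delta>0$. Let $I=[\delta x_n,(\delta+\sqrt2)x_n]$, $m(x)=\lfloor x^{1/d}\rfloor$ and $k=m(\delta x_n)$. Given $f\in\mathcal F$, put $\rho=\|g-S_kg\|_H$. For $x\in I$, (2.1) and (2.2) give
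$$\max S_{m(x)}g\le\kappa_k\sqrt{R^2-\rho^2}+C\rho .$$
A harmonic of degree $\ell$ occurs in $g-S_{m(x)}g$ only when $x<\ell^d$, so
$$\int_I\|g-S_{m(x)}g\|_2^2\,dx\le\rho^2.$$
Integrating (4.5) over $I$, and using (4.6) and (4.7), we obtain uniformly in $f$
$$\int_IB_{m(x)}(f)\,dx\le\tfrac12(\rho^2+C\rho^3)e^{\kappa_k\sqrt{R^2-\rho^2}}\le\{\tfrac12+o(1)\}x_nr_n .$$
The average of $B_{m(x)}(f)+N_{m(x)}/(2n)$ over $I$ is thus at most
$$\Big\{\frac1{2\sqrt2}+\frac12\Big(\frac1{\sqrt2}+\delta\Big)+o(1)\Big\}r_n=\Big\{\frac1{\sqrt2}+\frac\delta2+o(1)\Big\}r_n .$$
Some degree in this range, depending on $f$ and $n$ but not on the data, does at least as well as the average. For any sequence of densities in $\mathcal F$, apply Theorem 3.1(ii) to the corresponding degrees. Finally let $\delta\downarrow0$. ∎

### 4.3. Proof of Theorem 3.3

Give $\mathcal F^\circ=\{f\in\mathcal F:\|\log f\|_H<R\}$ the metric $\|\log f-\log f'\|_H$. It is an open subset of a complete metric space, so Baire's theorem applies. Each $B_m$ is continuous on it. Indeed,
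$$B_m(f)=\int f\log f-1-\max_{s\in\Pi_m}\Big\{\int fs-\int e^s\Big\},$$
and the maximum is a finite convex function on the open set of strictly positive functionals.

Let $k=k(n)=\lceil(\sqrt n\,b_n\log n)^{1/d}\rceil$. We claim that the open sets
$$U_j=\{f\in\mathcal F^\circ:B_{k(n)}(f)>b_nn^{-1/2}\text{ for some }n\ge j\}$$
are dense. Densities $e^{s_0}$ with $s_0$ a polynomial are dense in $\mathcal F^\circ$. Fix one, and fix a small $R'>0$. Take $f^{(k)}$ and $\eta_1$ from Lemma 4.4 with radius $R'$, $J=1$, $z_1=1$ and $\beta_1=1/2$. Put
$$f=e^{s_0}f^{(k)}\Big/\int e^{s_0}f^{(k)} .$$
The denominator tends to one. So $f$ lies within distance $R'+o(1)$ of $e^{s_0}$, and $f\ge cf^{(k)}$ for a constant $c>0$. For large $k$ we also have $\eta_1\perp s_0$. Lemma 4.2(ii), with $\eta=c\eta_1$ and $u=0$, gives
$$B_k(f)\ge\frac{e^{R'\kappa_k}}{C\kappa_kk^d}.$$
This exceeds $b_nn^{-1/2}$ for large $n$, because $\kappa_k\asymp\sqrt{\log n}$. The claim follows.

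Choose $f\in\bigcap_jU_j$. For infinitely many $n$, every $m\le k(n)$ has $D(f\|\hat f_m)\ge B_{k(n)}(f)>b_nn^{-1/2}$. For the larger degrees, use Lemma 4.2(ii) with $\eta=0$ and $u=\xi_k/\|f\|_2^2$. By Lemma 4.3,
$$\inf_{m\ge k}D(f\|\hat f_m)\ge\{1-o_p(1)\}\frac{N_k}{2n\|f\|_2^2}.$$
Since $N_k/n\asymp b_nn^{-1/2}\log n$, this proves the first assertion.

For a fixed $f$ and any $j\le m$, we have $\|S_mg\|_\infty\le\|S_jg\|_\infty+\kappa_m\|g-S_jg\|_H$. Hence $\|S_mg\|_\infty=o(\kappa_m)$. The converse now follows from (4.5) and Theorem 3.1(ii). ∎

### 4.4. Proof of Theorem 3.4

The upper bound in (i) uses three known results.

**(A)** The unit ball of $H$ can be covered by $\exp(C\varepsilon^{-2})$ balls of radius $\varepsilon\le1$ in $L^8$. This is the entropy bound of Birman and Solomjak (1967), transferred to the sphere by a finite atlas; see also Edmunds and Triebel (1996, Chapter 3).

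**(B)** For real $w\in L^2$, let $\mu_j(w)$ be the decreasing singular values of $(1+\Delta)^{-d/4}w(1+\Delta)^{-d/4}$. Then
$$j\mu_j(w)\le C\|w\|_2,\qquad \lim_{j\to\infty}j\mu_j(w)=\frac2{d!}\int|w| .$$
Such results originate with Birman and Solomyak; see Solomyak (1995). Ponge (2022, Sections 3 and 4) gives them on closed manifolds, even for $w\in L\log L$. The constant is identified by taking $w=1$.

**(C)** Given densities $q_1,\ldots,q_K$ and $n'$ observations from $f$, the progressive mixture $\bar q$ satisfies $E_fD(f\|\bar q)\le\min_iD(f\|q_i)+(\log K)/(n'+1)$ (Yang, 2000; Catoni, 2004).

*Reduction to a local problem.* By (A), $\mathcal F$ has a subset of cardinality at most $\exp(Cn^{2/5})$ that contains, for each $f\in\mathcal F$, a density $f_0=e^{g_0}$ with
$$\|g-g_0\|_8\le n^{-1/5}. \tag{4.9}$$
Reserve $n'=\lceil n^{19/20}\rceil$ observations. From the others, build one estimator for each $f_0$, and combine these estimators by (C). The cost is $O(n^{-11/20})$, and $n-n'\sim n$. It is therefore enough to attain the stated risk with $n$ observations and a known $f_0\in\mathcal F$, uniformly over pairs satisfying (4.9).

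*The local estimator.* Write $|\cdot|_q$ for the norm of $L^q(f_0)$, and put $u=f/f_0-1$. Lemma 4.1 and (4.9) give $\int f_0(g-g_0)^4e^{4|g-g_0|}\le Cn^{-4/5}$. Hence
$$|u|_4\le Cn^{-1/5},\qquad |\Phi(g-g_0)|_2\le Cn^{-2/5}. \tag{4.10}$$

Diagonalize the compact positive definite form $\int f_0v^2$ on $H$. This gives an orthogonal basis $(\phi_j)$ of $H$ that is orthonormal in $L^2(f_0)$, with $b_j^2:=\|\phi_j\|_H^2=1/\mu_j(f_0)$. By (B), the inequality $\mu_{i+j-1}(w+w')\le\mu_i(w)+\mu_j(w')$ and the precompactness of $\mathcal F$ in $L^2$,
$$b_j^2\ge\{1-o(1)\}\,d!\,j/2\qquad(j\to\infty),$$
uniformly in $f_0$. Take Pinsker's weights $w_j=(1-b_j/\Lambda)_+$ with $\Lambda^2=R\sqrt{3\,d!\,n}$. Then
$$\sum_jw_j^2\le\{1+o(1)\}\frac{2\Lambda^2}{d!}\int_0^1(1-\sqrt x)^2dx=\{1+o(1)\}\frac{\Lambda^2}{3\,d!}. \tag{4.11}$$
Define $Wv=\sum_jw_j(\int f_0v\phi_j)\phi_j$ and
$$\hat u=\sum_jw_j\Big(P_n\phi_j-\int f_0\phi_j\Big)\phi_j-(I-W)g_0 .$$

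Since $u+g_0=g+\Phi(g-g_0)$, the bias is
$$E_f\hat u-u=-(I-W)\{g+\Phi(g-g_0)\}.$$
The operator $I-W$ is a contraction on $L^2(f_0)$, and $1-w_j\le b_j/\Lambda$. So (4.10) gives $|E_f\hat u-u|_2\le R/\Lambda+Cn^{-2/5}$.

If $w_j>0$, Lemma 4.1 gives $|\phi_j|_8\le C\Lambda$, and interpolation with $|\phi_j|_2=1$ gives $|\phi_j|_{8/3}\le C\Lambda^{1/3}$. Therefore
$$\operatorname{Var}_f\phi_j(X_1)\le\int f_0(1+u)\phi_j^2\le1+|u|_4\,|\phi_j|_{8/3}^2\le1+Cn^{-1/30}.$$
Together with (4.11), these bounds yield
$$E_f|\hat u-u|_2^2\le\{1+o(1)\}\Big(\frac{R^2}{\Lambda^2}+\frac{\Lambda^2}{3\,d!\,n}\Big)=\frac{2R+o(1)}{\sqrt{3\,d!\,n}} . \tag{4.12}$$

Let $\tilde u$ be $\hat u$ truncated to $[-\delta,\delta]$, where $\delta=n^{-1/10}$. Let $\tilde f$ be the density proportional to $f_0(1+\tilde u)$. Put $K(a,b)=a\log(a/b)-a+b$. Normalization can only decrease the integral of $K$, so
$$D(f\|\tilde f)\le\int f_0K(1+u,1+\tilde u).$$
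Where $|u|\le\delta$, we have $K(1+u,1+\tilde u)\le(u-\hat u)^2/\{2(1-\delta)\}$. Elsewhere, $K(a,b)\le(a-b)^2/b$ gives the bound $8u^4/\delta^2$ for large $n$. By (4.10),
$$E_fD(f\|\tilde f)\le\frac{E_f|\hat u-u|_2^2}{2(1-\delta)}+Cn^{-3/5}.$$
With (4.12), this proves the upper bound.

*Lower bound in (i).* We use Pinsker's prior variances and the van Trees inequality, as in Belitser and Levit (1995). Let $a_j=\|Y_j\|_H$, so that $a_j^2\sim d!\,j/2$. Fix $\varepsilon\in(0,1)$, and now put
$$\Lambda^2=(1-\varepsilon)R\sqrt{3\,d!\,n},\qquad \sigma_j^2=n^{-1}(\Lambda/a_j-1).$$
Here and below $j$ ranges over the $O(\sqrt n)$ indices with $j\ge2$ and $a_j<\Lambda$. Comparison with integrals gives
$$\sum_j\sigma_j^2=O(n^{-1/2}),\qquad \sum_ja_j^2\sigma_j^2\to(1-\varepsilon)^2R^2,\qquad \sum_j\frac1{n+\sigma_j^{-2}}\sim\frac{2(1-\varepsilon)R}{\sqrt{3\,d!\,n}} . \tag{4.13}$$

Let $\vartheta_j=\sigma_j\zeta_j$, where the $\zeta_j$ are independent with a common smooth, symmetric, compactly supported density of variance one and Fisher information at most $1+\varepsilon$. Put $s=\sum_j\vartheta_jY_j$ and $f_\vartheta=e^s/\int e^s$. By (2.1), $\|s\|_\infty\le C$ on the support of the prior.

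The addition formula gives $\sum_j\sigma_j^2Y_j(\omega)^2=O(n^{-1/2})$, so $E|s(\omega)|^{12}=O(n^{-3})$. By (2.1), $P(\|s\|_\infty>n^{-1/8})=O(n^{-1})$. Since $\sum_ja_j^4\sigma_j^4=O(n^{-1/2})$, Hoeffding's inequality gives $P\{\|s\|_H^2>(1-\varepsilon)R^2\}=O(n^{-1})$. Thus, outside a set of prior probability $O(n^{-1})$,
$$f_\vartheta\in\mathcal F,\qquad \|\log f_\vartheta\|_\infty\le2n^{-1/8}. \tag{4.14}$$

Given an estimator $\tilde f$, truncate $\log\tilde f$ at $\pm2n^{-1/8}$, and let $\tilde\vartheta_j$ be the Fourier coefficients of the result. Under (4.14), truncation decreases the integrand in (2.4), so
$$D(f_\vartheta\|\tilde f)\ge\{\tfrac12-o(1)\}\sum_j(\tilde\vartheta_j-\vartheta_j)^2 .$$
The sum is always bounded, so the exceptional set contributes $O(n^{-1})$ to its expectation.

The Fisher information for $\vartheta_j$ in one observation is at most $\|f_\vartheta\|_\infty$, whose prior mean is $1+o(1)$. By the van Trees inequality (Gill and Levit, 1995), for large $n$,
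$$E(\tilde\vartheta_j-\vartheta_j)^2\ge\frac1{(1+\varepsilon)(n+\sigma_j^{-2})}.$$
Sum over $j$, use (4.13), and let $\varepsilon\downarrow0$.

*Proof of (ii).* Fix $0<\alpha<R/2$ and an integer $K$. Take disjoint caps $V_1,\ldots,V_K$ of small radius $r$. Let $0\le\chi_i\le1$ be a rescaled smooth bump, supported in $V_i$ and equal to one on the concentric cap of radius $r/2$. Interpolation between integer orders gives $\|\chi_i\|_{H^\nu}\le Cr^{d/2-\nu}$.

Choose $t$ with $\int e^{t\chi_i}=1+\alpha$. Then $t=O(\log(1/r))$, so $f_i=e^{t\chi_i}/(1+\alpha)$ belongs to $\mathcal F_\nu$ when $r$ is small.

For any estimator and any sample, at least $K-\sqrt K$ of the events $A_i=\{\int_{V_i}\tilde f\le K^{-1/2}\}$ occur. Hence some $A_i$ has probability at least $1-K^{-1/2}$ under uniform sampling. Since $f_i\ge1/(1+\alpha)$,
$$P_{f_i}(A_i)\ge(1+\alpha)^{-n}(1-K^{-1/2}).$$
On $A_i$, restricting the divergence to the partition $\{V_i,V_i^c\}$ gives
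$$D(f_i\|\tilde f)\ge\frac{\alpha\log K}{2(1+\alpha)}-\log2 .$$
Let $K\to\infty$ and then $\alpha\downarrow0$. ∎
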